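# Exact efficiency bounds beyond square-root sparsity in polynomial dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** De-sparsified estimators attain the Cramér–Rao bound when the sparsity $d$ is of small order $\sqrt n/\log p$. We determine what replaces this bound at and above that level, for $d=p^{\alpha+o(1)}$ with $0<\alpha<1/2$ and $d\log p=o(n)$. In Gaussian linear regression with an unknown, correlated design, the normalized minimax risk for one coefficient is asymptotic to $1/n+(c_\alpha d\log p/n)^2$. The constant $c_\alpha$ is given by an extremal problem for subharmonic functions. It lies between $(2/\pi)(1-2\alpha)$ and $1-2\alpha$, and it is strictly larger than the constant of the sparse detection boundary. The same constant gives the exact bounds for the noise variance and for the entries of a sparse precision matrix. With its usual tuning, the de-sparsified Lasso does not attain the bound at the critical sparsity.

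## 1. Introduction

A single coordinate of a sparse parameter can often be estimated at the parametric rate even when the dimension $p$ exceeds the sample size $n$. The standard construction corrects the bias of the Lasso by one Newton step (Zhang and Zhang (2014), van de Geer et al. (2014)).

Janková and van de Geer (2018, Theorems 3 and 8) proved that this construction is efficient among strongly asymptotically unbiased estimators. With $\Theta$ denoting the precision matrix, the optimal variance is $\sigma^2\Theta_{11}/n$ for a regression coefficient. For an edge weight in a Gaussian graphical model it is $(\Theta_{ii}\Theta_{jj}+\Theta_{ij}^2)/n$. These theorems require the parameter and the worst possible sub-direction to have sparsity $d=o(\sqrt n/\log p)$.

For larger $d$, with $d\le p^\alpha$ and $\alpha<1/2$, the minimax error has order
$$
1/\sqrt n+d\log p/n \tag{1}
$$
(Ren et al. (2015), Cai and Guo (2017)). A rate does not distinguish an efficient estimator from one that loses a constant factor. What is the efficiency bound when the second term in (1) matters, and is it attained? We answer both questions when $p$ is a power of $d$.

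## 2. Our contributions

For $d=p^{\alpha+o(1)}$ and $d\log p=o(n)$, we show that the efficiency bound for a regression coefficient is
$$
\sigma^2\Theta_{11}\Big\{\frac1n+\Big(c_\alpha\frac{d\log p}{n}\Big)^2\Big\}. \tag{2}
$$
The lower bound holds in the minimax sense for all estimators. We construct an estimator that attains (2) up to a factor $1+o(1)$, uniformly over the model. The covariance is unknown, and its eigenvalues are bounded away from zero and infinity. No incoherence condition is imposed.

When $d=o(\sqrt n/\log p)$, formula (2) reduces to the bound of Janková and van de Geer. We extend their bound for graphical models in the same way.

Two features of (2) deserve mention. First, $c_\alpha$ exceeds the constant of the detection boundary. The least favourable signals would be detectable on their own, but a few additional signals can mask them. Second, correlation among the covariates does not increase the constant.

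## 3. Relation to prior work

Javanmard and Montanari (2018) and Bellec and Zhang (2022) weakened the sparsity conditions for efficiency. With unknown design, their conditions on sparsity still require one of the two sparsities to be $o(\sqrt n/\log p)$. Beyond that level they give rates, as do Xie and Huang (2026) for general linear functionals. Van de Geer (2019) studied the variance when the worst sub-direction is not sparse. For the sparse sequence model, the rates for quadratic functionals are due to Collier, Comminges and Tsybakov (2017). None of these works determines the constant in the second term of (1).

The proofs borrow several ideas. The duality between pairs of priors and estimable functions comes from Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011) and Polyanskiy and Wu (2019). We pass from subharmonic to entire functions by the Ohsawa–Takegoshi extension theorem. To treat correlation, we combine Maurey's sampling argument (Pisier (1981)) with the idea of small "fingerprints" from the container method (Balogh, Morris and Samotij (2015), Saxton and Thomason (2015)).

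## 4. Organization of the paper

Section 6 defines $c_\alpha$ and explains its statistical meaning. Sections 7 and 8 treat linear regression and graphical models. Both results follow from a general theorem in Section 9, where the estimator is described. Section 10 concludes, and Sections 11–14 contain the proofs.

## 5. Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_0$ for the number of non-zero entries. If a matrix $\mu$ has two columns, then $\mu_j\in\mathbb R^2$ is its $j$-th row, written as a column, and $\mu_N$ consists of its rows in $N$.

We fix $L>1$ and call a symmetric matrix *well conditioned* if its eigenvalues lie in $[1/L,L]$. Put
$$
\ell=\log p,\qquad h=d\ell/n,\qquad \bar h=h+n^{-1/2},\qquad \bar\alpha=1-2\alpha .
$$
Constants $c,C$ do not depend on $n$ and may change from line to line. The following condition is assumed throughout.

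**(A1)** $p\ge n\to\infty$, $d=p^{\alpha+o(1)}$ for a fixed $\alpha\in(0,1/2)$, and $h\to0$.

## 6. The efficiency constant

**Definition 1.** Let
$$
\Phi(x+iy)=y^2+\min\{x^2-\bar\alpha,\ \alpha\}.
$$
Let $\mathcal U_\alpha$ be the set of subharmonic functions $u$ on $\mathbb C$ with $u\le\Phi$ on $\mathbb C$ and $u\le0$ on $\mathbb R$. Define
$$
r_\alpha=\inf\Big\{x>0:\ \sup_{u\in\mathcal U_\alpha}u(x)=0\Big\},\qquad c_\alpha=r_\alpha^2/2 .
$$

**Lemma 1.** *We have $(2/\pi)\bar\alpha\le c_\alpha\le\bar\alpha$. If $\alpha\le1/3$, then also $c_\alpha\ge(\sqrt{1-\alpha}-\sqrt{\alpha/2})^2$.*

In this normalization, the detection boundary of Ingster (1997) and Donoho and Jin (2004) is $(1-\sqrt\alpha)^2$ for $\alpha\le1/4$ and $\bar\alpha/2$ otherwise. By Lemma 1, $c_\alpha$ is always strictly larger.

The next two lemmas show that $r_\alpha$ is a threshold for $d$ signals observed in noise of variance $1/\ell$. Smaller signals can be masked. Additive functionals of larger signals can be estimated.

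**Lemma 2.** *Let $0<x_0<r_\alpha$, $0<\varepsilon\le1/10$ and $p'=\lfloor p/2\rfloor-1$. For large $p$ there are laws $\pi_0,\pi_1$ on $\mathbb R$ with the following properties. If $x^0\sim\pi_0^{\otimes p'}$ and $x^1\sim\pi_1^{\otimes p'}$, then with probability tending to one*
$$
\|x^0\|_0+\|x^1\|_0\le d-2,\qquad \|x^0\|^2\le C\varepsilon d,\qquad \big|\|x^1\|^2-x_0^2d\big|\le C\varepsilon d,
$$
*where $C$ is universal. After independent $\mathcal N(0,I/\ell)$ noise is added, the laws of the two vectors are within $\sqrt\varepsilon$ in total variation.*

**Lemma 3.** *Fix $r'>r_\alpha$, a dimension $m$, constants $C_0,\varepsilon>0$ and a sequence $\varsigma_p\to0$. Let $f:\mathbb R^m\to\mathbb R$ be bounded by $C_0$, be $C_0$-Lipschitz, and vanish on $\{\|x\|\le r'\}$. For large $p$ there is a function $\hat f$ such that, whenever $t\sim\mathcal N(x,V/\ell)$ with $\|V-I\|_{\rm op}\le\varsigma_p$,*
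$$
|\mathbb E\hat f(t)-f(x)|\le\varepsilon\|x\|^2+1/p,\qquad
\mathbb E\hat f(t)^2\le o(1)\,(d^2/p+d\|x\|^2).
$$
*These bounds are uniform in $f$, $x$ and $V$.*

## 7. Linear regression

### 7.1. Main results

Let $Y=X\beta+\epsilon$, where $X$ has $n$ independent $\mathcal N_p(0,\Sigma)$ rows and $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $X$. All of $\beta,\Sigma,\sigma$ are unknown. Write $\Theta=\Sigma^{-1}$, with first column $\Theta_1$.

Let $\mathcal B(d)$ be the set of parameters such that the joint covariance of one observation is well conditioned, $\|\beta\|_0\le d$ and $\|\Theta_1\|_0\le d$.

**Theorem 1.** *Under (A1),*
$$
\inf_{T_n}\ \sup_{\mathcal B(d)}\ \frac{\mathbb E(T_n-\beta_1)^2}{\sigma^2\Theta_{11}}=(1+o(1))\Big(\frac1n+c_\alpha^2h^2\Big),
$$
$$
\inf_{T_n}\ \sup_{\mathcal B(d)}\ \frac{\mathbb E(T_n-\sigma^2)^2}{\sigma^4}=(1+o(1))\Big(\frac2n+c_\alpha^2h^2\Big).
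$$
*The infima are over all estimators. Both statements remain true if we also require that every column of $\Theta$ be $d$-sparse and that the supports of $\beta$ and $\Theta_1$ lie in one set of size $d$.*

**Remark 1.** The theorem also covers $\xi^T\beta$ when $\|\xi\|$ and $1/\|\xi\|_\infty$ are bounded, for example when $\|\xi\|=1$ and $\|\xi\|_1=O(1)$. Suppose that $|\xi_1|=\|\xi\|_\infty$, and use the covariates $X_1/\xi_1$ and $X_j-\xi_jX_1/\xi_1$, $j\ge2$. The first coefficient becomes $\xi^T\beta$, and the others are unchanged. The first column of the new precision matrix has entries $\xi^T\Theta\xi$ and $(\Theta\xi)_j$, $j\ge2$. The transformation and its inverse have bounded norms. Hence, for $L$ large enough, Theorem 1 holds with $\Theta\xi$ and $\xi^T\Theta\xi$ in place of $\Theta_1$ and $\Theta_{11}$.

### 7.2. The de-sparsified Lasso

Let $\hat\beta$ minimize $\|Y-X\beta\|^2/n+2\lambda\|\beta\|_1$. Let $\hat z$ be the residual of the corresponding Lasso regression of $X_1$ on the other columns, with tuning parameter $\lambda_1$. The de-sparsified Lasso is
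$$
\hat b_1=\hat\beta_1+\hat z^T(Y-X\hat\beta)/\hat z^TX_1 .
$$

**Lemma 4.** *Suppose that $\sqrt n\,h\to\kappa_0\in(0,\infty)$. Let $\lambda=u\sqrt{\ell/n}$ and $\lambda_1=u_1\sqrt{\ell/n}$ with fixed $u,u_1>\sqrt2$. There is a sequence in $\mathcal B(d)$ with $\sigma^2=\Theta_{11}=1$ along which*
$$
\sqrt n(\hat b_1-\beta_1)\rightsquigarrow\mathcal N(uu_1\kappa_0,1).
$$

Thus $n$ times its maximal normalized risk is asymptotically above $1+4\kappa_0^2$. The optimal value is $1+c_\alpha^2\kappa_0^2$, with $c_\alpha<1$.

### 7.3. Discussion of the conditions

Condition (A1) replaces $d\log p=o(\sqrt n)$ by $d\log p=o(n)$. When $p=n^a$ with $a>1$, it includes the critical sparsity $d\asymp\sqrt n/\log p$, with $\alpha=1/(2a)$.

We bound the largest eigenvalue of $\Sigma$, as Cai and Guo (2017) do. The regression theorem of Janková and van de Geer bounds only the entries of $\Sigma$ from above, and it takes $\sigma$ as known.

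## 8. Gaussian graphical models

Now observe $n$ independent $\mathcal N_p(0,\Theta^{-1})$ vectors. Let $\mathcal G(d)$ be the set of well conditioned $\Theta$ with at most $d$ non-zero entries in each column.

**Theorem 2.** *Under (A1), for any $i,j$,*
$$
\inf_{T_n}\ \sup_{\Theta\in\mathcal G(d)}\ 
\frac{\mathbb E(T_n-\Theta_{ij})^2}{(\Theta_{ii}\Theta_{jj}+\Theta_{ij}^2)/n+\Theta_{ii}\Theta_{jj}\,c_\alpha^2h^2}\ \longrightarrow\ 1 .
$$

## 9. Bounds for general functionals

### 9.1. Main results

Observe $n$ independent copies of $x\sim\mathcal N_p(0,\Gamma)$. Put $\Omega=\Gamma^{-1}$, $A=\{1,2\}$ and $M=\Omega_{AA}$.

The parameter of interest is $g(M)$, where $g$ is twice continuously differentiable on the positive definite $2\times2$ matrices. We assume that its derivative in a symmetric direction $\Delta$ is $a^T\Delta b$, where $a=a(M)$ and $b=b(M)$ are continuous and non-zero. Define
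$$
\tau=(a^TMa\cdot b^TMb)^{1/2},\qquad \omega=a^TMb,\qquad
\mathcal R_n(M)=\frac{\tau^2+\omega^2}{n}+\tau^2c_\alpha^2h^2 .
$$

**Theorem 3.** *Assume (A1).*

*(i) Fix a positive definite $M_0$ and $\delta>0$. Consider the precision matrices with $\Omega_{A^cA^c}=I$, with at most $d-2$ non-zero rows in $\Omega_{A^cA}$, and with $\|\Omega-\operatorname{diag}(M_0,I)\|\le\delta$. Over this set,*
$$
\inf_{T_n}\sup_\Omega\mathbb E(T_n-g(M))^2\ge(1-o(1))\mathcal R_n(M_0).
$$

*(ii) There is an estimator $\hat g$ with*
$$
\mathbb E(\hat g-g(M))^2\le(1+o(1))\mathcal R_n(M),
$$
*uniformly over well conditioned $\Omega$ such that $\Omega_{A^cA}$ has at most $2d$ non-zero rows and $\|\Omega_{A^cA}b\|_0\le d$.*

### 9.2. Methodology

For $K\supseteq A$ and $J=K^c$, put
$$
M_K=\big((\Gamma_{KK})^{-1}\big)_{AA},\qquad \Sigma^K=\operatorname{cov}(x_J\mid x_K)=(\Omega_{JJ})^{-1}.
$$
In the regression of $x_J$ on $x_K$, the coefficient matrix of $x_A$ is $-\Sigma^K\Omega_{JA}$. Block inversion gives, for $H\subseteq J$,
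$$
\begin{aligned}
M-M_K&=\Omega_{AJ}\Sigma^K\Omega_{JA},\\
M_{K\cup H}-M_K&=(\Sigma^K\Omega_{JA})_H^T\,(\Sigma^K_{HH})^{-1}\,(\Sigma^K\Omega_{JA})_H .
\end{aligned}\tag{3}
$$
The bias caused by omitting $J$ is therefore a quadratic form in a sparse matrix. The next lemma approximates such a form by a sum to which Lemma 3 applies. The approximation holds once the signal on a small family of index sets has been removed.

**Lemma 5.** *Fix $B,\varepsilon>0$ and $0<r'<r''$. There is $\eta>0$ such that for every $\theta>0$ there is $C$ for which the following holds when $p$ is large. To each well conditioned $\Sigma$ of order at most $p$ one can attach:*

- *a family $\mathcal H(\Sigma)$ of at most $p^{\theta d}$ index sets, each of size at most $Cd$;*
- *a function $F(\nu)=\sum_\iota f_\iota(\nu_{N_\iota})$ with values in the symmetric $2\times2$ matrices. Here $1\le|N_\iota|\le C$, and each index belongs to at most $C$ of the $N_\iota$. Each $f_\iota$ is bounded by $C$, is $C$-Lipschitz, and vanishes when $\|\Sigma_{N_\iota N_\iota}^{-1/2}\nu_{N_\iota}\|\le r'$.*

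*They have the following property. Let $\mu$ have two columns and at most $2d$ non-zero rows, with $\|\mu\|^2\le Bd$. Suppose that $\nu=\Sigma\mu$ satisfies $\|\nu_H\|^2\le\eta d$ for all $H\in\mathcal H(\Sigma)$. Then, for all $a,b\in\mathbb R^2$ with $\|\mu b\|_0\le d$,*
$$
\Big|a^T\Big(\mu^T\Sigma\mu-F(\nu)-\tfrac12r''^2d\,I\Big)b\Big|\le\big(\tfrac12r''^2+\varepsilon\big)d\,\|a\|\|b\|. \tag{4}
$$

To define the estimator, fix a small $\varepsilon$ and take $r'=r_\alpha+\varepsilon$ and $r''=r_\alpha+2\varepsilon$. Split the sample into parts of sizes $n_1=n_2=\lfloor\varepsilon n\rfloor$ and $n_3=n-2n_1$. The remaining constants are chosen in Section 13.3.

*Step 1.* Let $\hat\Gamma$ be the sample covariance of the first part. Choose a well conditioned $\tilde\Gamma$ that minimizes
$$
\max_{|K|\le d/\sqrt h}\|(\tilde\Gamma-\hat\Gamma)_{KK}\|_{\rm op},
$$
and denote its conditional covariances by $\tilde\Sigma^K$. Regress $x_1,x_2$ by least squares on the best common set of at most $2d$ other variables. Let $K_0$ be the union of that set with $A$.

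*Step 2.* On the second part, let $P_K$ project onto the data columns indexed by $K\setminus A$, and put
$$
\hat\Delta(K)=\|(P_K-P_{K_0})X_A\|^2/n_2 .
$$
Start from $K=K_0$. While some $H\in\mathcal H(\tilde\Sigma^K)$ satisfies $\hat\Delta(K\cup H)-\hat\Delta(K)>3\eta'h$, replace $K$ by $K\cup H$. Make at most $t_*$ moves.

*Step 3.* On the third part, compute the sample version $\hat M_K$ of $M_K$. Regress $x_J$ on $x_K$, let $\hat\Xi$ be the coefficient matrix of $x_A$, and put
$$
W=-\sqrt{n_3/\ell}\ \hat\Xi\,\hat M_K^{-1/2}.
$$
Take the function $F$ attached to $\tilde\Sigma^K$. Estimate each of its terms entrywise by Lemma 3, from the observation $(\tilde\Sigma^K_{N_\iota N_\iota})^{-1/2}W_{N_\iota}$. Let $\hat F$ be the sum, projected onto the ball of radius $C_1d$. Finally set
$$
\hat M=\hat M_K+\frac{\ell}{n_3}\hat M_K^{1/2}\hat F\hat M_K^{1/2},\qquad
\hat g=g\big((1+c_\alpha h)\hat M\big).
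$$
Here $g$ is modified outside a neighbourhood of the well conditioned matrices, so that it is $C^2$ with compact support.

## 10. Conclusions

In polynomial dimension, the efficiency bound continues past $d\asymp\sqrt n/\log p$ as the Cramér–Rao variance plus an exact squared bias. One constant, depending only on the limit of $\log d/\log p$, governs regression coefficients, the noise variance and precision matrix entries.

The estimator uses $d$, $\alpha$ and $L$, and it searches over exponentially many sets. We have not shown that the bound can be attained in polynomial time, and we have no closed form for $c_\alpha$.

---

# Supplement: proofs

## 11. Preliminary results

We use the three lines theorem and the Phragmén–Lindelöf principle for subharmonic functions (Ransford (1995)), and the following three results.

**(P1)** (Ohsawa and Takegoshi (1987), in the weighted form of Ohsawa (1988).) Let $\varphi$ be subharmonic on $\mathbb C$ with $\varphi(z_0)=0$. There is an entire $f$ with $f(z_0)=1$ and
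$$
\int_{\mathbb C}|f|^2e^{-\varphi}(1+|z-z_0|^2)^{-2}\le C,
$$
where $C$ is universal.

**(P2)** (Vershynin (2018).) Take $m$ independent centred Gaussian vectors in $\mathbb R^k$ with well conditioned covariance, and let $k+x\le m$. With probability at least $1-2e^{-x}$, their sample covariance has operator norm error at most $C_L\sqrt{(k+x)/m}$. A standard Gaussian vector $Z\in\mathbb R^k$ satisfies $|\|Z\|-\sqrt k|\le C\sqrt{1+x}$ with the same probability, for every $x>0$.

**(P3)** (Van Trees inequality; Gill and Levit (1995).) Consider a regular model on $[-s,s]$ with Fisher information at most $\mathcal I$. Every estimator of an affine function with slope $v$ has maximal mean squared error at least $v^2/(\mathcal I+\pi^2/s^2)$.

The next lemma is a standard consequence of the Hermite expansion.

**Lemma 6.** *Let $W$ be a Gaussian vector whose covariance has condition number at most $L^2$. Suppose that each coordinate belongs to at most $C$ of the sets $N_\iota$. Then*
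$$
\operatorname{var}\sum_\iota\psi_\iota(W_{N_\iota})\le CL^2\sum_\iota\operatorname{var}\psi_\iota(W_{N_\iota}).
$$

*Proof.* Write $W=\mathbb EW+\Sigma^{1/2}Z$, and let $P_\iota$ project onto the columns of $\Sigma^{1/2}$ indexed by $N_\iota$. Then $\sum_\iota P_\iota\preceq CL^2I$. Hence, for $k\ge1$,
$$
\sum_\iota P_\iota^{\otimes k}\preceq\sum_\iota P_\iota\otimes I\preceq CL^2I .
$$
The $k$-th Hermite coefficient $v_\iota$ of $\psi_\iota(W_{N_\iota})$ lies in the range of $P_\iota^{\otimes k}$. For $v=\sum_\iota v_\iota$ we get
$$
\|v\|^2=\sum_\iota\langle v_\iota,P_\iota^{\otimes k}v\rangle\le\Big(CL^2\sum_\iota\|v_\iota\|^2\Big)^{1/2}\|v\| .
$$
Summing the resulting bounds on $\|v\|^2$ over $k$ proves the claim. ∎

## 12. Proofs for Section 6: The efficiency constant

*Proof of Lemma 1.* Let $\varphi(x)=x^2-\bar\alpha$ for $|x|\le\sqrt{\bar\alpha/2}$, and $\varphi(x)=-(\sqrt{2\bar\alpha}-|x|)_+^2$ otherwise. This function is $C^1$ with $\varphi''\ge-2$. So $y^2+\varphi(x)$ belongs to $\mathcal U_\alpha$, and it vanishes at $\sqrt{2\bar\alpha}$. Thus $c_\alpha\le\bar\alpha$.

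Next let $u\in\mathcal U_\alpha$ and $r^2=4\bar\alpha/\pi$. The function
$$
v(z)=-2\operatorname{Re}\int_z^r\sqrt{r^2-w^2}\,dw
$$
is harmonic on $D=\{x>0,\ x^2-y^2>r^2/2\}\setminus[r,\infty)$, and it vanishes on the slit. On the hyperbola, $\sqrt{r^2-z^2}=\bar z$, so $v-|z|^2$ is constant there. Evaluating at $r/\sqrt2$ shows that the constant is $-\pi r^2/4=-\bar\alpha$. Hence $u\le v$ on $\partial D$.

Each of the two ends of $D$ lies in a sector of angle $\pi/4$, and $u-v\le C(1+|z|^2)$. By Phragmén–Lindelöf, $u-v$ is bounded above, and therefore $u\le v$ on $D$. Now $v<0$ on $[r/\sqrt2,r)$ and $\Phi<0$ on $[0,r/\sqrt2]$. This gives $r_\alpha\ge r$.

Finally let $\alpha\le1/3$ and $t=\sqrt{2-2\alpha}$. By the three lines theorem, $\sup_y\{u(x+iy)+x^2-y^2\}$ is convex in $x$. It is at most $\alpha$ at $t/2$ and at most $t^2+\alpha$ at $t$. So $u(x)\le\alpha-(t-x)^2$ on $[t/2,t]$. Since $\Phi<0$ on $[0,t/2)$, we obtain $r_\alpha\ge t-\sqrt\alpha$. ∎

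*Proof of Lemma 2.* Let $\phi_x$ be the $\mathcal N(x,1/\ell)$ density, and let $\lambda$ be the law with density proportional to $(1+x^2)^{-3}$. Put $\rho=d/p'$ and $q=\phi_0+\rho\int\phi_x\,\lambda(dx)$.

We claim that for large $p$ there is a finitely supported signed measure $m$ with
$$
\int(1+x^4)\,d|m|\le\varepsilon,\qquad
\Big\|\phi_{x_0}-\phi_0-\int(\phi_x-\phi_0)\,m(dx)\Big\|_{L^2(1/q)}<\frac{\varepsilon\sqrt{p'}}d . \tag{5}
$$
Suppose that this fails for infinitely many $p$. Separate $\phi_{x_0}-\phi_0$ from the convex set of admissible integrals in $L^2(1/q)$, and rescale. We obtain a function $\psi$ such that $G(z)=\int\psi(\phi_z-\phi_0)$ satisfies
$$
G(x_0)=1,\qquad |G(x)|\le(1+x^4)/\varepsilon\ \ (x\in\mathbb R),\qquad \int\psi^2q\le\frac{d^2}{\varepsilon^2p'} .
$$
We have $|\phi_{x+iy}|=p^{y^2/2}\phi_x$ and
$$
\int\phi_x^2/q\le\min\{p^{x^2},\ C\sqrt\ell\,(1+x^6)/\rho\}.
$$
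By the Cauchy–Schwarz inequality, $G$ is entire and $|G(z)|^2\le(1+x^6)p^{\Phi(z)+o(1)}$, uniformly in $z$.

Put $G_1(z)=G(z)\{\sin(z-x_0)/(z-x_0)\}^4$. For some $\delta_p\downarrow0$, the subharmonic function $2\ell^{-1}\log|G_1|$ is at most $\Phi+\delta_p(1+y^2)$ on $\mathbb C$ and at most $\delta_p$ on $\mathbb R$. Since $\Phi-y^2\ge-1$, it follows that
$$
u_p=\frac{2\ell^{-1}\log|G_1|-2\delta_p}{1+\delta_p}\in\mathcal U_\alpha .
$$
But $u_p(x_0)\to0$, which contradicts $x_0<r_\alpha$. This proves (5).

Let $\rho'=(1-5\varepsilon)\rho$. Define $\pi_0$ and $\pi_1$ by adding mass at zero to
$$
\rho'(m^++\varepsilon\lambda)\qquad\text{and}\qquad\rho'(\delta_{x_0}+m^-+\varepsilon\lambda),
$$
respectively. The expected total number of non-zero entries is at most $(1-\varepsilon)d$. The means of $\|x^0\|^2$ and $\|x^1\|^2$ are within $C\varepsilon d$ of $0$ and $x_0^2d$. All these quantities have variance $O(d)$, so Chebyshev's inequality gives the first assertion.

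The mixture density under $\pi_0$ is at least $\varepsilon q/2$. By (5), the $\chi^2$ divergence in one coordinate is at most $2\varepsilon/p'$. The total variation distance of the products is thus at most $\frac12(e^{2\varepsilon}-1)^{1/2}\le\sqrt\varepsilon$. ∎

For Lemma 3 we need an entire approximation of a step function.

**Lemma 7.** *Let $r>r_\alpha$. There are constants $\kappa\in(0,1)$ and $C$, integers $k\asymp\ell$, and entire functions $\chi=\chi_p$, real on $\mathbb R$, such that $\chi\to1$ uniformly on $[r,\infty)$ and, for large $p$,*
$$
|\chi(x)|\le\min\{1,(C|x|)^{2k}\}\qquad(x\in\mathbb R), \tag{6}
$$
$$
|\chi(x+iy)|^2\le p^{(1-\kappa)y^2-\kappa}\min\{p^{(1-\kappa)x^2-\bar\alpha},\ p^\alpha\}. \tag{7}
$$

*Proof.* Choose $0<x_0<r$ with $\sup_{\mathcal U_\alpha}u(x_0)=0$, and choose $1<\lambda<r/x_0$. By the three lines theorem, every $u\in\mathcal U_\alpha$ satisfies $u\le2|y|$ for $|y|\le1$. Let $U$ be the upper semicontinuous regularization of $\sup_{\mathcal U_\alpha}u$. It is subharmonic, it obeys this bound and $U\le\Phi$, and $U(x_0)=0$.

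Take $\delta>0$ with $b:=(1+5\delta/x_0^2)/\lambda^2<1$, and let $k=\lceil\delta\ell\rceil$. Put
$$
\vartheta(z)=s-1-\log s\ge0,\qquad s=|z|^2/(\lambda x_0)^2 .
$$
The minimum $m_0$ of $(1-b)|z|^2/2+\delta\vartheta(z)$ is positive. Fix $\theta\in(0,1)$ with $(1-\theta)\bar\alpha<m_0$.

Apply (P1) at $x_0$ with $\varphi=\theta\ell U/2$, and set
$$
f_1(z)=f(z)\overline{f(\bar z)}+f(-z)\overline{f(-\bar z)} .
$$
This function is even and non-negative on $\mathbb R$, and $f_1(x_0)\ge1$. The sub-mean inequality for $|f|^2$ on discs of radius $1/(\ell(1+|z|))$ gives
$$
|f_1(z)|\le C\ell^2(1+|z|)^6p^{\theta\Phi(z)/2}.
$$
For $|y|\le1/\ell$, the same bound holds without its last factor. By Cauchy's estimate, $f_1\ge1/2$ on a real interval of length $c\ell^{-3}$ around $x_0$.

With $w=z^2/(\lambda x_0)^2$, define
$$
f_2(z)=f_1(z/\lambda)(we^{1-w})^k,\qquad \chi(z)=\int_0^zf_2\Big/\int_0^\infty f_2 .
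$$
The denominator is at least $c\ell^{-3}$. On $\mathbb R$ we have $0\le we^{1-w}\le1$, with the value one only at $\pm\lambda x_0$. This gives (6) and the convergence on $[r,\infty)$.

Since $|we^{1-w}|=\exp\{2y^2/(\lambda x_0)^2-\vartheta(z)\}$, we have
$$
|f_2(z)|^2\le C\ell^4(1+|z|)^{12}p^{-2\delta\vartheta(z)}\min\{p^{b|z|^2-\theta\bar\alpha},\ p^{by^2+\theta\alpha}\}.
$$
By the definition of $m_0$,
$$
b|z|^2-\theta\bar\alpha-\delta\vartheta(z)\le\tfrac{1+b}2|z|^2-\theta\bar\alpha-m_0 .
$$
Also $\theta\bar\alpha+m_0>\bar\alpha$ and $\theta\alpha<\alpha$. So $p^{-\delta\vartheta}$ times the minimum is bounded by the right side of (7), for some $\kappa>0$.

That bound increases along rays from zero, and $(1+|z|)^6p^{-\delta\vartheta/2}$ has bounded integral along rays. Integrate over $[0,z]$, and decrease $\kappa$ to absorb the powers of $\ell$. This proves (7). ∎

*Proof of Lemma 3.* Take $r\in(r_\alpha,r')$ and $\chi$ from Lemma 7. A smooth partition of unity on the sphere gives $f=\sum_vf_v$, where $v$ runs over a fixed finite set of unit vectors. Each $f_v$ is bounded, Lipschitz and supported in $\{v^Tx\ge r\}$.

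Let $\tilde f_v$ be the convolution of $f_v$ with $\mathcal N(0,\delta^2I)$, for a small fixed $\delta$. It is entire, with $|\tilde f_v(x+iy)|\le Ce^{\|y\|^2/(2\delta^2)}$. Put
$$
G(z)=\sum_v\tilde f_v(z)\chi(v^Tz).
$$
By Lemma 7,
$$
|G(x)-f(x)|\le(C\delta+o(1))\min\{1,(C\|x\|)^{2k}\}\qquad(x\in\mathbb R^m), \tag{8}
$$
$$
|G(x+iy)|^2\le Cp^{(1-\kappa/2)\|y\|^2-\kappa}\min\{p^{(1-\kappa)\|x\|^2-\bar\alpha},\ p^\alpha\}. \tag{9}
$$
Let $s^2=1-\varsigma_p$ and $Z\sim\mathcal N(0,I_m)$, and define the real function
$$
\hat f(t)=\mathbb E\,G(t+isZ/\sqrt\ell).
$$

*Bias.* The mean value property, with (9) for integrability, gives $\mathbb E\hat f(t)=\mathbb EG(x+\zeta)$, where $\zeta\sim\mathcal N(0,(V-s^2I)/\ell)$. Since $k\asymp\ell$ and $\varsigma_p\to0$,
$$
\mathbb E(C\|\zeta\|)^{2k}\le(C'\varsigma_pk/\ell)^k\le p^{-2}.
$$
So (8) yields
$$
\mathbb E|(G-f)(x+\zeta)|\le(C\delta+o(1))\|x\|^2+Cp^{-2}.
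$$
Further, $\mathbb E|f(x+\zeta)-f(x)|$ is $o(1)\|x\|^2$ if $\|x\|\ge r/2$. Otherwise it is at most $C\,\mathbb P(\|\zeta\|>r/2)\le p^{-2}$. Taking $\delta$ small proves the bias bound.

*Second moment.* Shift the contour in the definition of $\hat f(t)$ to $\operatorname{Re}z=x'$. The Gaussian kernel then has modulus proportional to $p^{(\|x'-t\|^2-\|y\|^2)/(2s^2)}$. Using (9) with $x'=t$ and with $x'=t/2$ gives
$$
\hat f(t)^2\le Cp^{-\kappa}\min\{p^\alpha,\ p^{-\bar\alpha+(1-\kappa/4)\|t\|^2/2}\}.
$$
The second bound implies $\mathbb E\hat f(t)^2\le Cp^{-\bar\alpha-\kappa+C\|x\|^2}$. Use this when $C\|x\|^2\le\kappa/2$, and use the first bound otherwise. Then
$$
\mathbb E\hat f(t)^2\le Cp^{2\alpha-1-\kappa/2}+Cp^{\alpha-\kappa}\|x\|^2 .
$$
Since $d=p^{\alpha+o(1)}$, this proves the claim. ∎

## 13. Proofs for Section 9: Bounds for general functionals

### 13.1. The lower bound

*Proof of Theorem 3(i).* Evaluate $a,b,\tau,\omega$ at $M_0$. The matrix
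$$
D=\tfrac12M_0^{1/2}(ab^T+ba^T)M_0^{1/2}
$$
has eigenvalues $(\omega\pm\tau)/2$, with unit eigenvectors $e_\pm$. Thus $\operatorname{tr}D^2=(\tau^2+\omega^2)/2$.

Fix $t_0$, and fix $x_0,\varepsilon$ as in Lemma 2. For $|t|\le t_0/\sqrt n$, let $x_A$ have precision matrix $M_t=M_0^{1/2}(I+tD)M_0^{1/2}$, and let $x_{A^c}\mid x_A\sim\mathcal N(\Xi x_A,I)$. Then
$$
\Omega=\begin{pmatrix}M_t+\Xi^T\Xi&-\Xi^T\\-\Xi&I\end{pmatrix}.
$$
Take two disjoint groups of $p'$ rows of $\Xi$, labelled $+$ and $-$. In group $\pm$, let the $j$-th row be
$$
x_j^\pm\sqrt{\ell/((1+\varepsilon)n)}\ e_\pm^TM_0^{1/2}.
$$
Any remaining row is zero. Under the first prior, $x^+\sim\pi_1^{\otimes p'}$ and $x^-\sim\pi_0^{\otimes p'}$ independently. The second prior exchanges $\pi_0$ and $\pi_1$. Denote the resulting laws of the data by $Q_t^+$ and $Q_t^-$.

With probability $1-o(1)$, both vectors $X_AM_0^{1/2}e_\pm$ have squared norm at most $(1+\varepsilon)n$. Given such an $X_A$, the other columns reduce by sufficiency to independent $\mathcal N(\gamma_\pm x_j^\pm,1/\ell)$ variables with $0\le\gamma_\pm\le1$. These can be generated from $\mathcal N(x_j^\pm,1/\ell)$ variables by scaling and adding noise. Lemma 2 therefore gives
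$$
{\rm TV}(Q_t^+,Q_t^-)\le2\sqrt\varepsilon+o(1).
$$

Put
$$
\psi_t=g(M_0)+t\operatorname{tr}D^2+x_0^2h\omega/2,\qquad \Delta=x_0^2h\tau/2 .
$$
By Lemma 2 and a Taylor expansion, with prior probability $1-o(1)$ the matrix $\Omega$ belongs to the stated set and $|g(M)-\psi_t\mp\Delta|\le C\varepsilon\bar h$. The sign is determined by the prior.

Project $T_n$ onto an interval of length $C_{t_0}\bar h$ containing all these values of $g(M)$. This does not increase its loss at those parameters. For each $t$, the maximal risk is then at least
$$
\frac12\sum_\pm\mathbb E_{Q_t^\pm}(T_n-\psi_t\mp\Delta)^2-C_{t_0}\varepsilon\bar h^2
\ \ge\ \mathbb E_{Q_t^+}(T_n-\psi_t)^2+\Delta^2-C_{t_0}'\sqrt\varepsilon\,\bar h^2 .
$$
Under $Q_t^+$, the law of the data given $X_A$ does not depend on $t$. The Fisher information is thus $(1+o(1))n\operatorname{tr}D^2/2$. By (P3), the supremum over $t$ of the first term on the right is at least
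$$
\frac{(1-o(1))(\operatorname{tr}D^2)^2}{n(\operatorname{tr}D^2/2+\pi^2/t_0^2)} .
$$
Divide by $\mathcal R_n(M_0)\asymp\bar h^2$. Let $n\to\infty$, then $\varepsilon\to0$, and finally $t_0\to\infty$ and $x_0\uparrow r_\alpha$. ∎

### 13.2. Approximation of the quadratic form

*Proof of Lemma 5.* We first choose $R$ large and then $\gamma,\eta$ small. These choices are made in the last step and do not depend on $\theta$. Given $\theta$, we then choose $q\in(0,1)$ small. Put $k=\lceil2/q\rceil$ and $\Lambda=\lceil kL^2B/\eta\rceil$.

*Neighbourhoods.* For integers $1=m_1<\dots<m_{\Lambda+1}$, let $N_l(j)$ be the ball of radius $m_l$ around $j$ in the graph with edges $\{|\Sigma_{ii'}|>1/m_l\}$. The rows of $\Sigma$ have norm at most $L$, so
$$
|N_l(j)|\le D_l:=(1+L^2m_l^2)^{m_l}.
$$
By symmetry, each index belongs to at most $D_l$ of these balls. Choose the integers recursively so that
$$
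m_{l+1}\ge3m_l,\qquad D_l/m_{l+1}^2\le q^2\gamma^2/256. \tag{10}
$$

*The family $\mathcal H$.* Include every set of size at most $L^2Bqd$. Next, take any set $T$ with $|T|\le4(B+2)qd$. Take any two-column matrix $w$ supported on $T$, with entries in $p^{-1}\mathbb Z$ and $\|w\|^2\le(2B+4q^{-2})d$. Include the set $H(T,w)$ of those $j$ for which $N_{\Lambda+1}(j)$ meets $T$, or for which, at some $l\le\Lambda$,
$$
\sum_{s\in T}\|\Sigma_{N_l(j),s}\|^2>q^2\gamma^2/32\qquad\text{or}\qquad\|(\Sigma w)_{N_l(j)}\|^2>\gamma^2/9. \tag{11}
$$
Summed over $j$, the two left sides are at most $D_lL^2|T|$ and $D_lL^2\|w\|^2$. So $|H(T,w)|\le Cd$.

For large $p$, an index together with its row of $w$ takes fewer than $p^5$ values. Hence $|\mathcal H|\le p^{\theta d}$ if $q$ is small enough.

*The function $F$.* Let $\phi:\mathbb R_+\to[0,1]$ be Lipschitz, equal to zero on $[0,r']$ and to one on $[r'',\infty)$. Let $\Pi_j$ be the projection onto the ball in $\mathbb R^2$ of radius
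$$
\big(\min\{R\|\nu_j\|-1,\ R(2q^{-1/2}-\|\nu_j\|)\}\big)_+ .
$$
With $N=N_l(j)$, set
$$
f_{lj}=\phi\big(\|\Sigma_{NN}^{-1/2}\nu_N\|\big)\ \Pi_j\big((\Sigma_{NN}^{-1}\nu_N)_j\big)\ \nu_j^T .
$$
This function is bounded and Lipschitz. It satisfies $\|f_{lj}\|\le R\|\nu_j\|^2$, and it vanishes if $\|\nu_j\|\le1/R$. Let $F$ be the symmetric part of $\Lambda^{-1}\sum_{l\le\Lambda}\sum_jf_{lj}$.

*Good indices.* Fix $\mu$ as in the lemma, with row support $S$. Write $c_l(j)=S\cap N_l(j)$. Call $j$ *stable* at level $l$ if $c_l(j)=c_{l+1}(j)$. Call it *good* at level $l$ if it is stable, $\|\nu_j\|^2\le1/q$, and
$$
\|\nu_N-\Sigma_{Nc}\mu_c\|\le\gamma,\qquad N=N_l(j),\quad c=c_l(j). \tag{12}
$$
Let $b_l$ be the sum of $\|\nu_j\|^2$ over the indices that are not good at level $l$. We show that
$$
\Lambda^{-1}\sum_{l\le\Lambda}b_l\le4\eta d. \tag{13}
$$

Call $j$ *exposed* if $|c_{\Lambda+1}(j)|\ge k$, or if at some level it is stable but violates (12). Form a random $T\subseteq S$ by including each $s$ independently with probability
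$$
\pi_s=\min\{1,q(1+\|\mu_s\|^2)\}.
$$
Put $w_s=\mu_s1_{\{s\in T\}}/\pi_s$ for $s\in S$, and $w_s=0$ otherwise. Then
$$
\mathbb Ew_s=\mu_s,\qquad\mathbb E\|w_s-\mu_s\|^2\le1/q,\qquad\|w_s\|\le\|\mu_s\|+1/q .
$$
Let $w'$ be $w$ rounded towards zero to the grid, so that $\|\Sigma(w-w')\|=o(1)$. By Markov's inequality, $H(T,w')\in\mathcal H$ with probability at least $3/4$.

We check that each exposed $j$ belongs to $H(T,w')$ with probability at least $3/4$. If $|c_{\Lambda+1}(j)|\ge k$, this follows from $(1-q)^k\le e^{-2}$. Otherwise take a level at which $j$ is stable and (12) fails. For $s\in S'=S\setminus c$, stability implies $|\Sigma_{is}|\le1/m_{l+1}$ for all $i\in N$. By (10),
$$
v_s:=\|\Sigma_{Ns}\|^2\le q^2\gamma^2/256 .
$$
There are two cases.

- Suppose that $\sum_{S'}v_s\le q\gamma^2/16$. Then $\mathbb E\|\Sigma_{NS'}(w-\mu)_{S'}\|^2\le\gamma^2/16$. So $\|\Sigma_{NS'}w_{S'}\|>\gamma/2$ with probability at least $3/4$. On that event, either $T$ meets $c$, or the second inequality in (11) holds for $w'$.
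- Suppose that $\sum_{S'}v_s>q\gamma^2/16$. Then $\sum_{T\cap S'}v_s$ has mean $\bar v>q^2\gamma^2/16$ and variance at most $\bar v\max_{S'}v_s$. By Chebyshev's inequality, the first inequality in (11) holds with probability at least $3/4$.

Each exposed index thus lies in a random member of $\mathcal H$ with probability at least $1/2$. Taking expectations in $\|\nu_H\|^2\le\eta d$ shows that the exposed indices contribute at most $2\eta d$ to each $b_l$.

The indices with $\|\nu_j\|^2>1/q$ form a member of $\mathcal H$, so they contribute at most $\eta d$. Every remaining index is good at all but at most $k$ levels, because $c_l(j)$ increases with $l$. On average over $l$, these indices contribute at most $(k/\Lambda)L^2Bd\le\eta d$. This proves (13).

*Decomposition at one level.* Fix $l$. If $j,j'$ are stable and $c_l(j)$ meets $c_l(j')$, then $c_l(j')\subseteq c_{l+1}(j)=c_l(j)$ by (10). By symmetry the two sets are equal. So the distinct sets $c_l(j)$, for good $j\in S$, form a disjoint family $\mathcal P_l$.

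For $c\in\mathcal P_l$ put
$$
Q_c=\mu_c^T\Sigma_{cc}\mu_c,\qquad\phi_c=\phi\big(\sqrt{\operatorname{tr}Q_c}\big).
$$
Set $\phi_j=\phi_c$ for $j\in c\in\mathcal P_l$, and $\phi_j=1$ for all other $j$.

For good $j$, with $N=N_l(j)$ and $c=c_l(j)$, (12) implies
$$
\|(\Sigma_{NN}^{-1}\nu_N)_j-\mu_j\|\le L\gamma,\qquad
\big|\|\Sigma_{NN}^{-1/2}\nu_N\|-\|\Sigma_{cc}^{1/2}\mu_c\|\big|\le\sqrt L\gamma .
$$
For good $j\in S$ we also have
$$
\|\mu_j-\Pi_j\mu_j\|\,\|\nu_j\|\le(\|\mu_j\|+1-R\|\nu_j\|)_+\|\nu_j\|\le\frac{(\|\mu_j\|+1)^2}{4R},
$$
while the left side is zero for $j\notin S$. Thus, for good $j$,
$$
\|f_{lj}-\phi_j\mu_j\nu_j^T\|\le LR\gamma\|\nu_j\|^2+C'\gamma\|\mu_j\|\|\nu_j\|+1_{\{j\in S\}}\frac{(\|\mu_j\|+1)^2}{4R}.
$$
Here and below $C'$ depends only on $L,B,r',r''$. For the other indices, the left side is at most $R\|\nu_j\|^2+\|\mu_j\|\|\nu_j\|$.

Finally, $\mu^T\Sigma\mu=\sum_j\mu_j\nu_j^T$, and (12) gives $\|\mu_c^T\nu_c-Q_c\|\le\gamma\|\mu_c\|$ for $c\in\mathcal P_l$. Sum over $j$, average over $l$ and use (13). We obtain
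$$
\Big\|\mu^T\Sigma\mu-F(\nu)-\frac1\Lambda\sum_l\sum_{c\in\mathcal P_l}(1-\phi_c)Q_c\Big\|
\le C'\big(R^{-1}+R\gamma+R\eta+\sqrt\eta\big)d .
$$
Choose $R$, and then $\gamma$ and $\eta$, so that the right side is at most $\varepsilon d$.

Each $(1-\phi_c)Q_c$ is positive semidefinite with trace at most $r''^2$. Therefore
$$
a^T(1-\phi_c)Q_cb\in\tfrac12r''^2\big[a^Tb-\|a\|\|b\|,\ a^Tb+\|a\|\|b\|\big],
$$
and this interval contains zero. Since $\|\mu b\|_0\le d$, at most $d$ sets in each $\mathcal P_l$ have $Q_cb\ne0$. This proves (4). ∎

### 13.3. The upper bound

*Proof of Theorem 3(ii).* Fix $\varepsilon$. All bounds below are uniform in $\Omega$. The events in Steps 1 and 2 fail with probability $O(e^{-d})=o(1/n)$. Since $\hat g$ is bounded, their complements can be ignored.

*Step 1.* By (P2) and a union bound,
$$
\max_{|K|\le d/\sqrt h}\|(\tilde\Gamma-\Gamma)_{KK}\|_{\rm op}=O(h^{1/4}).
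$$
Taking Schur complements gives
$$
\|(\tilde\Sigma^K-\Sigma^K)_{TT}\|_{\rm op}=O(h^{1/4})\qquad\text{whenever }|K|+|T|=O(d). \tag{14}
$$

Put $e(K)=\operatorname{tr}(M_K^{-1}-M^{-1})$. This is the excess prediction error for $x_A$ when only $x_{K\setminus A}$ is used. It is non-negative and decreases as $K$ grows.

The regression of $x_A$ on $x_{A^c}$ involves at most $2d$ variables. By the least squares inequality, the fitted values in Step 1 differ from the true ones by at most twice the largest projection of the noise onto $4d$ columns. By (P2) and a union bound, this is at most $C\sqrt{d\ell}$. Sample and population norms are comparable on sets of this size. Hence $e(K_0)\le C_0h$, with $C_0=C_0(L,\varepsilon)$.

For $K\supseteq K_0$, define
$$
\mu=\sqrt{n_3/\ell}\ \Omega_{JA}M^{-1/2}.
$$
All the matrices $M_K$ and $\Sigma^K$ are well conditioned. So (3) gives a constant $C_L$ with
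$$
\|\mu\|^2\le C_L\frac n\ell e(K),\qquad
\|(\Sigma^K\mu)_H\|^2\le C_L\frac n\ell\{e(K)-e(K\cup H)\}. \tag{15}
$$
Take $B=C_LC_0$, and let $\eta$ be given by Lemma 5. Set $\eta'=\eta/(20C_L)$ and $t_*=\lceil C_0/\eta'\rceil+1$.

*Step 2.* Condition on the first part of the sample. At most $(t_*+1)p^{t_*\theta d}$ sets can be reached in at most $t_*$ moves, and each has size $O(d)$. For such a set $K$, let $\Delta(K)=e(K_0)-e(K)$.

Population regression writes $X_A$ as a linear combination of the columns in $K_0\setminus A$, plus $V+E$. Here $V$ lies in the span of the columns in $K\setminus A$ and is independent of those in $K_0\setminus A$. Its rows are Gaussian with mean square $\Delta(K)$. The residual $E$ is independent of the columns in $K\setminus A$. Thus
$$
(P_K-P_{K_0})X_A=(I-P_{K_0})V+(P_K-P_{K_0})E .
$$
Apply (P2) to each column. With probability $1-O(e^{-x})$,
$$
\big|\hat\Delta(K)^{1/2}-\Delta(K)^{1/2}\big|\le C\sqrt{(|K|+x)/n_2},
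$$
where $C$ depends only on $L$.

Take $x=t_*\theta d\ell+d$. We have $\Delta(K)\le C_0h$ and $|K|=o(d\ell)$. So a small enough fixed $\theta$ ensures that $|\hat\Delta(K)-\Delta(K)|\le\eta'h$ for all these sets.

Each move then lowers $e(K)$ by more than $\eta'h$, so the procedure stops before $t_*$ moves. At the final $K$,
$$
e(K)-e(K\cup H)\le5\eta'h\qquad\text{for all }H\in\mathcal H(\tilde\Sigma^K).
$$
Put $\nu=\tilde\Sigma^K\mu$. By (14) and (15), $\|\mu\|^2\le Bd$ and $\|\nu_H\|^2\le\eta d$ for these $H$. Thus Lemma 5 applies to $\tilde\Sigma^K$ and $\mu$.

*Step 3.* Condition on the first two parts. The matrix $n_3\hat M_K^{-1}$ is Wishart with $n_3-|K|+2$ degrees of freedom and scale $M_K^{-1}$, and $M_K=M+O(h)$. It follows that $\mathbb E\|\hat M_K-M\|^4=O(\bar h^4)$, and that $Z_n=a^T(\hat M_K-M_K)b$ satisfies
$$
\mathbb EZ_n=O(d/n)=o(h),\qquad \operatorname{var}Z_n=(\tau^2+\omega^2+o(1))/n_3 . \tag{16}
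$$

Given $X_K$, the two columns of $W$ are independent Gaussian vectors with covariance $\Sigma^K/\ell$, and
$$
\mathbb E(W\mid X_K)=\nu^*:=\Sigma^K\mu M^{1/2}\hat M_K^{-1/2}.
$$
Consider the event $\|\hat M_K-M\|\le\bar h^{1/2}$, whose probability tends to one. On it, $\|\nu\|^2+\|\nu^*\|^2=O(d)$. By (14), $\|(\nu^*-\nu)_T\|^2=o(d)$ uniformly over sets $T$ of size $O(d)$.

A term of $F$ is non-zero only if its argument has norm at least $r'/\sqrt L$. Hence only $O(d)$ terms are non-zero at $\nu$ or at $\nu^*$. The Lipschitz property and bounded overlap now give
$$
\|F(\nu^*)-F(\nu)\|=o(d),\qquad\|F(\nu)\|\le C_1d .
$$
This fixes $C_1$.

By (14), Lemma 3 applies to every term of $F$. There are $O(p)$ terms, and the squared norms of the corresponding means sum to $O(d)$. Choose the accuracy in Lemma 3 last, so that the total bias for $F(\nu^*)$ is at most $\varepsilon d$. By Lemmas 3 and 6, the total variance is $o(d^2)$.

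The projection defining $\hat F$ does not increase the distance to $F(\nu)$, and it bounds that distance by $2C_1d$ off the event above. Therefore
$$
\big(\mathbb E\|\hat F-F(\nu)\|^2\big)^{1/2}\le(\varepsilon+o(1))d .
$$

Combine this with (3), (14) and a second order Taylor expansion of $g$. We get $\hat g-g(M)=Z_n+b_n+\rho_n$, where
$$
b_n=c_\alpha h\omega-\frac\ell{n_3}a^TM^{1/2}\big\{\mu^T\tilde\Sigma^K\mu-F(\nu)\big\}M^{1/2}b,
$$
$$
(\mathbb E\rho_n^2)^{1/2}\le C\varepsilon h+o(\bar h).
$$
Here $C$ does not depend on $\varepsilon$, and $b_n$ is constant given the first two parts.

The vector $\mu M^{1/2}b$ is $d$-sparse. So (4), applied with $M^{1/2}a$ and $M^{1/2}b$, gives $|b_n|\le(c_\alpha\tau+C\varepsilon)h$. By (16),
$$
\mathbb E(\hat g-g(M))^2\le\mathcal R_n(M)+(C\varepsilon+o(1))\bar h^2 .
$$
Since $\mathcal R_n(M)\asymp\bar h^2$ uniformly, letting $\varepsilon$ decrease to zero sufficiently slowly completes the proof. ∎

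## 14. Proofs for Sections 7 and 8

*Proof of Theorem 1.* Apply Theorem 3 to the joint vector $(X_1,Y,X_2,\dots,X_p)$. Replacing $p$ by $p+1$ does not affect the asymptotics. We have
$$
M_{22}=\sigma^{-2},\qquad M_{12}=-\beta_1\sigma^{-2},\qquad M_{11}=\Theta_{11}+\beta_1^2\sigma^{-2}.
$$
For $g(M)=-M_{12}/M_{22}=\beta_1$, take $a=-(1,\beta_1)^T$ and $b=(0,\sigma^2)^T$. Then $\tau^2=\sigma^2\Theta_{11}$ and $\omega=0$. The entries of $\Omega_{A^cA}a$ and $\Omega_{A^cA}b$ are $-\Theta_{j1}$ and $-\beta_j$, $j\ge2$. Since $a$ and $b$ are linearly independent, the sparsity conditions of part (ii) hold.

For $g(M)=1/M_{22}=\sigma^2$, take the same $b$ and $a=-b$. Then $\tau^2=\omega^2=\sigma^4$.

For the lower bounds, use part (i) with $M_0=I$ and let $\delta\downarrow0$. In that submodel, $\beta$ is supported on a set of size at most $d-1$, and $\Theta$ differs from $I$ only on the corresponding principal submatrix. This also proves the last assertion. ∎

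*Proof of Theorem 2.* For $i\ne j$, relabel so that $A=\{i,j\}$, and apply Theorem 3 with $g(M)=M_{12}$, $a=(1,0)^T$ and $b=(0,1)^T$. For $i=j$, let $A$ consist of $i$ and any other index, and use $g(M)=M_{11}$ and $a=b=(1,0)^T$.

In both cases $\tau^2=\Theta_{ii}\Theta_{jj}$ and $\omega=\Theta_{ij}$. Part (ii) covers $\mathcal G(d)$. The set in part (i) is contained in $\mathcal G(d)$ when $M_0=I$ and $\delta$ is small. Let $\delta\downarrow0$. ∎

*Proof of Lemma 4.* Let $X_2,\dots,X_p,\zeta,\epsilon$ be independent $\mathcal N(0,I_n)$ vectors, and let $S=\{2,\dots,d\}$. With $s=2(\lambda+\lambda_1)$, put
$$
X_1=s\sum_{j\in S}X_j+\zeta,\qquad Y=s\sum_{j\in S}X_j+\epsilon .
$$
These parameters belong to $\mathcal B(d)$ for large $n$, with $\beta_1=0$ and $\sigma^2=\Theta_{11}=1$.

For $\hat\Sigma=X^TX/n$, the entries of $\hat\Sigma-I$ are uniformly $O_P(\lambda)$, and $d\lambda\to0$. For some $c>0$, we also have $\|X^T\epsilon/n\|_\infty\le(1-c)\lambda$ with probability tending to one. Hence, with probability tending to one, the vector supported on $S$ with
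$$
\hat\beta_S-\beta_S=\hat\Sigma_{SS}^{-1}(X_S^T\epsilon/n-\lambda\mathbf 1)=X_S^T\epsilon/n-\lambda\mathbf 1+o_P(\lambda)
$$
is positive on $S$ and satisfies the Karush–Kuhn–Tucker conditions, strictly off $S$. The remainder is in the supremum norm. This vector is therefore the Lasso solution.

The same argument applies to the regression of $X_1$. It gives $\hat z^TX_j/n=\lambda_1$ for $j\in S$. It also shows that $\|\hat z\|^2/n$ and $\hat z^TX_1/n$ tend to one in probability. Since $\sum_{j\in S}X_j^T\epsilon/n=o_P(d\lambda)$,
$$
\hat b_1-\beta_1=(1+o_P(1))\big\{\hat z^T\epsilon/n+(1+o_P(1))d\lambda\lambda_1\big\}.
$$
The vector $\hat z$ is independent of $\epsilon$, and $\sqrt n\,d\lambda\lambda_1\to uu_1\kappa_0$. The claim follows. ∎
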